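# MINIMUM TIME WITH IMPULSIVE CONTROLS OF SMALL RANGE AND LARGE VARIATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In the minimum time problem for a system affine in the derivative of a control $u$, one may restrict both the range and the total variation of $u$. We ask at what rate one can be traded for the other. Let $u$ take values in $\varepsilon U$, where $U\subset\mathbb R^m$ is a convex body containing the origin. Let the impulsive vector fields be smooth and independent of the ordinary control, and let their Lie brackets of lengths $2,\dots,r-1$ vanish at $u=0$ (no condition if $r=2$). Under convexity and growth assumptions we prove that, with the variation bound $K\varepsilon^{1-r}$, $K>0$, the impulsive and the regular minimum time have the same $\Gamma$-limit. It is the minimum time of a system driven by brackets of length $r$, in which variation is measured by an isoperimetric norm of $U$. If the drift is first order controllable to the target, the error is locally $O(\varepsilon)$, and this order is sharp. For $m=r=2$ the limit depends on $U$ and $K$ only through $K/h(U)$, where $h$ is the Cheeger constant. If moreover the bound is binding, the rescaled optimal controls equidistribute along the boundary of the Cheeger set. For the driftless system of a Carnot group we remove the vanishing condition, and find the exact asymptotics of the least variation needed to reach a point of the commutator subgroup. Its exponent can be any rational number not smaller than 1.

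*2020 Mathematics Subject Classification.* Primary: 49N25, 49J45; Secondary: 49Q20, 53C17.

*Key words and phrases.* Impulsive control, minimum time, total variation, Cheeger set, averaging, Carnot groups.

## 1. Introduction.

We consider the problem of steering the system

$$\dot x=f(x,u,v)+\sum_{i=1}^m g_i(x,u)\,\dot u_i \tag{1}$$

to a closed target in least time. The ordinary control $v$ is measurable with values in a compact set $V$, and the impulsive control $u$ is subject to two restrictions:

$$u(t)\in\mathcal U,\qquad \operatorname{Var}(u)\le\mathcal K. \tag{2}$$

For a closed convex set $\mathcal U$, this problem was studied by Monica Motta [19]. She proved that the usual notions of generalized solution give one minimum time function $T$, compared it with the infimum $T_{ac}$ over absolutely continuous controls, and characterized $T$ by a Hamilton–Jacobi equation having $\mathcal K$ among its variables. When $u$ describes the shape of a mechanical system, (2) limits the stroke and the total travel of the actuators.

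In [19, Example 5.1] the control is scalar. There $T$ decays exponentially in $\mathcal K$ until $u$ can reach the end of its range, and is constant afterwards. If the impulsive fields do not commute, as in [19, Examples 2.1, 4.2], then $u$ can run around a loop many times, and every turn moves the state. Variation can thus make up for a lack of range. *How much variation is needed, and which feature of the range sets the price?* We answer this question for $\mathcal U=\varepsilon U$ and $\varepsilon\to0$.

In Section 2 we associate to the convex body $U$ a norm $N$, the length that a path in $U$ must spend per unit of bracket produced. In the plane its dual is given by a weighted Cheeger problem (Proposition 1). Already for the four-dimensional cube, that dual norm may be attained by no closed path (Example 2.2).

In Section 3 we consider smooth systems whose brackets of lengths $2,\dots,r-1$ vanish at $u=0$, and take $\mathcal K=K\varepsilon^{1-r}$. Under convexity and growth conditions, $T$ and $T_{ac}$ $\Gamma$-converge to the minimum time of an impulsive system driven by brackets of length $r$, with variation measured by $N$ (Theorem 3.1). Under a controllability condition on the drift, the error is locally of order $\varepsilon$ (Theorem 3.2).

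In Section 4 we take $m=r=2$, where the price is the Cheeger constant of $U$. If the bound is binding, optimal controls spend their variation uniformly along the boundary of the Cheeger set (Theorem 4.1). For a square range, for instance, they cut each corner along a circular arc, of radius $1/(2+\sqrt\pi)$ times the side.

In Section 5 we treat the driftless systems of Carnot groups, with no vanishing condition. There the least variation can grow as a fractional power of $1/\varepsilon$ (Theorem 5.1 and Corollary 2).

We close with some remarks on earlier work. The limit $\mathcal K\to\infty$ for commutative systems is considered in [2]. It is classical that small fast oscillations produce motion along brackets (see [16]); our concern is the least cost of doing so. The closest results we know are on the *metric complexity* of motion planning, which measures the least length of an admissible curve in a thin tube around a prescribed non-admissible one. Orders of growth are given in [13], and exact constants for several classes of systems in [4], [8], [18]. In those problems the path is prescribed and the section of the tube is fixed by the metric. Here the path is optimized together with the drift, only $u$ is confined, and $U$, $m$, $n$, $r$ are arbitrary. Time-optimal controls for generalized Brockett integrators with a ball constraint were found in [17]. The efficiency of small loops is studied in [12], and the ratio of enclosed curvature to perimeter is used to optimize gaits in [21]. To our knowledge, the limit problem for a general convex range, the role of the Cheeger set in it, and the fractional exponents are new.

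Three tools are borrowed. The halving argument in Lemma 2.2 is Burago's [6]. The use of an intermediate mesh in Lemma 3.3 is familiar from quantitative homogenization [10]. Section 5 applies to our problem the rescaling of Pansu's theorem [20], [5] (see [15] for recent quantitative versions).

### 1.1. Notation and preliminaries.

Throughout, $m\ge2$, and $U\subset\mathbb R^m$ is compact and convex, has nonempty interior, and contains $0$, possibly on its boundary. A compact convex set containing $0$, with empty interior and dimension at least two, is covered by passing to its linear span. We set $R:=\max_{z\in U}|z|$.

Paths are Lipschitz continuous, $\operatorname{Var}(\gamma)$ is the Euclidean length of $\gamma$, and a *loop* is a closed path in $U$ based at $0$. The letter $c$ denotes constants independent of the small parameters. For $m=2$, the *Cheeger constant* of $U$ is

$$h(U):=\inf\{\operatorname{Per}(E)/|E|:\ E\subset U,\ |E|>0\}.$$

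We use the following known facts.

**(F1)** [14] The infimum $h(U)$ is attained by a unique set $E_U$, up to null sets. This *Cheeger set* is convex, and is the union of the discs of radius $1/h(U)$ contained in $U$. For the unit square, $h(U)=2+\sqrt\pi$.

**(F2)** [11] Given $k$ integrable functions on an interval, one can cut it into at most $k+1$ consecutive subintervals so that each function has the same integral over the odd-numbered ones as over the even-numbered ones.

**(F3)** (see [1]) A divergence-free $\mathbb R^2$-valued measure $J$ supported in $U\subset\mathbb R^2$ has the form $(\partial_2w,-\partial_1w)$, with $w\in BV(\mathbb R^2)$ vanishing outside $U$. For a smooth 1-form $\theta$ with $d\theta=q\,dz_1\wedge dz_2$ one has $\int\theta\cdot dJ=\int wq$. Moreover

$$|J|(U)=|Dw|(\mathbb R^2)=\int_0^\infty\big(\operatorname{Per}\{w>t\}+\operatorname{Per}\{w<-t\}\big)\,dt.$$

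If $J$ is integration along a closed path $\gamma$, then $w$ is its winding number and $|J|(U)\le\operatorname{Var}(\gamma)$.

## 2. The isoperimetric norm of the range.

**Definition 2.1** (Radial form). Let $A\neq\{0\}$ be a finite-dimensional Euclidean space. A *radial form* is a polynomial map $\omega$ from $\mathbb R^m$ to the linear maps $\mathbb R^m\to A$, such that $\omega(z)z\equiv0$ and the vectors $\omega(z)z'$, $z,z'\in\mathbb R^m$, span $A$. The *period* of a path $\gamma$ is $\Pi(\gamma):=\int\omega(\gamma)\gamma'\,ds$. For $a\in A$ we set

$$\ell(a):=\inf\{\operatorname{Var}(\gamma):\ \gamma\text{ is a loop},\ \Pi(\gamma)=a\}.$$

The main example lives in the free Lie algebra generated by the canonical basis $e_1,\dots,e_m$ of $\mathbb R^m$. For $r\ge2$ let

$$\omega_r(z)z':=\frac{r-1}{r!}\,(\operatorname{ad}z)^{r-1}z', \tag{3}$$

and let $A_r$ be the span of these elements. For $r=2$ we have $A_2=\Lambda^2\mathbb R^m$, and $\Pi(\gamma)=\frac12\int\gamma\wedge\gamma'$ is the signed area swept by $\gamma$.

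**Lemma 2.2.** *Let $\omega$ be a radial form. Then $N(a):=\lim_{k\to\infty}\ell(ka)/k$ is a norm on $A$, and:*

*(i) $N(\Pi(\gamma))\le\operatorname{Var}(\gamma)+2R$ for every path $\gamma$ in $U$;*

*(ii) every $a\in A$ is the period of a loop of length at most $N(a)+c_0$, where $c_0:=4R(\dim A+2)+1$;*

*(iii) the dual norm is*

$$N^*(p)=\sup\Big\{\frac{p\cdot\Pi(\gamma)}{\operatorname{Var}(\gamma)}:\ \gamma\text{ a nonconstant closed path in }U\Big\}.$$

*Proof.* Segments issuing from $0$ have zero period. Joining the ends of a path $\gamma$ to $0$, we get

$$\ell(\Pi(\gamma))\le\operatorname{Var}(\gamma)+2R. \tag{4}$$

Concatenating and reversing loops shows that $\ell$ is subadditive and even.

Since $\omega$ is polynomial, there are interior points $z_j$ of $U$ and vectors $z_j'$ such that the $\omega(z_j)z_j'$ form a basis of $A$. The map $t\mapsto\sum_j\Pi([z_j,z_j+t_jz_j'])$ has invertible differential at $0$, so it covers a neighborhood of $0$. By (4), $\ell$ is bounded near $0$. Subadditivity then gives $c^{-1}|a|\le\ell(a)\le c(1+|a|)$, the first inequality being obvious.

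It follows that the limit defining $N$ exists, that $N\le\ell$, and that $c^{-1}|a|\le N(a)\le c|a|$. Also $N$ is subadditive and $N(ka)=|k|N(a)$ for integers $k$. Hence $N$ is continuous and is a norm, and (4) gives (i).

Now let $\gamma$ be a loop with period $2a$, parametrized by arc length. Apply (F2) to the components of $\omega(\gamma)\gamma'$ and to the constant $1$. We obtain at most $\dim A+2$ arcs of total period $a$ and total length $\operatorname{Var}(\gamma)/2$. By (4),

$$\ell(a)\le\tfrac12\ell(2a)+2R(\dim A+2).$$

Iteration gives $\ell(a)\le N(a)+4R(\dim A+2)$, which proves (ii).

Finally, apply (i) to $k$ turns of a closed path $\gamma$ and let $k\to\infty$. This gives $N(\Pi(\gamma))\le\operatorname{Var}(\gamma)$, so the supremum in (iii) is at most $N^*(p)$. The loops given by (ii) for $ka$, $k\to\infty$, show that it is at least $p\cdot a/N(a)$ for every $a\ne0$. $\square$

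**Proposition 1.** *Let $m=2$, let $\omega$ be a radial form, and write $d(p\cdot\omega)=q_p\,dz_1\wedge dz_2$. Then*

$$N^*(p)=\sup_{E\subset U,\ |E|>0}\ \frac{1}{\operatorname{Per}(E)}\Big|\int_Eq_p\Big|. \tag{5}$$

*In particular, for $\omega=\omega_2$ we have $A_2=\mathbb R$ and $N(a)=h(U)|a|$.*

*Proof.* Let $\lambda$ be the right side of (5). If $\gamma$ is closed and has winding number $w$, then by (F3)

$$p\cdot\Pi(\gamma)=\int_0^\infty\Big(\int_{\{w>t\}}q_p-\int_{\{w<-t\}}q_p\Big)dt\le\lambda\,|Dw|(\mathbb R^2)\le\lambda\operatorname{Var}(\gamma).$$

Thus $N^*(p)\le\lambda$.

Conversely, let $E\subset U$ have finite perimeter. After a slight contraction towards an interior point of $U$, it can be approximated in area and perimeter by smooth sets in the interior of $U$ [1, Thm. 3.42]. Green's formula and Lemma 2.2 (iii), applied to each boundary curve of these sets, give $|\int_Eq_p|\le N^*(p)\operatorname{Per}(E)$. For $\omega_2$ one has $q_p\equiv p$. $\square$

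**Lemma 2.3.** *Let $m=2$ and let $w\in BV(\mathbb R^2)$ vanish outside $U$. Then $h(U)\int w\le|Dw|(\mathbb R^2)$. Equality holds only if $w$ is a nonnegative multiple of the indicator function of $E_U$.*

*Proof.* We have

$$h(U)\int w\le h(U)\int_0^\infty|\{w>t\}|\,dt\le\int_0^\infty\operatorname{Per}\{w>t\}\,dt\le|Dw|(\mathbb R^2).$$

In case of equality, $w\ge0$, and for almost every $t>0$ the set $\{w>t\}$ is null or attains $h(U)$. We conclude by (F1). $\square$

**Example 2.1.** Let $\omega=\omega_2$ and let $U$ be a ball of radius $\varrho$ in $\mathbb R^m$. A covector $p$ is a skew-symmetric matrix $B$, acting by $p\cdot\Pi(\gamma)=\frac12\int\langle B\gamma,\gamma'\rangle$. For closed paths this is invariant under translations, so it is at most $\frac12\varrho\|B\|\operatorname{Var}(\gamma)$, where $\|B\|$ is the operator norm. A great circle in a suitable invariant plane of $B$ gives equality. Hence $N^*(p)=\frac12\varrho\|B\|$.

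**Example 2.2.** Let $\omega=\omega_2$, $U=[0,1]^2\times[0,1]^2$, and $h=2+\sqrt\pi$. For $\gamma=(\gamma^1,\gamma^2)$, let $p\cdot\Pi(\gamma)$ be $\beta_1$ times the area swept by $\gamma^1$ plus $\beta_2$ times the area swept by $\gamma^2$, with $\beta_1,\beta_2>0$. For closed $\gamma$, Lemma 2.3 and the Cauchy–Schwarz inequality give

$$p\cdot\Pi(\gamma)\le\frac{\beta_1\operatorname{Var}(\gamma^1)+\beta_2\operatorname{Var}(\gamma^2)}{h}\le\frac{|\beta|}{h}\operatorname{Var}(\gamma).$$

Let $\gamma^i$ run $k_i$ times around the Cheeger set $E$ of the square, at constant speed, and let $k_1/k_2\to\beta_1/\beta_2$. This shows that $N^*(p)=|\beta|/h$.

If a nonconstant closed path gives equality, then $\operatorname{Var}(\gamma^1)/\operatorname{Var}(\gamma^2)=\beta_1/\beta_2$. Since winding numbers are integers, Lemma 2.3 also shows that each $\operatorname{Var}(\gamma^i)$ is an integer multiple of $\operatorname{Per}(E)$. So for irrational $\beta_1/\beta_2$ no periodic stroke attains $N^*(p)$.

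## 3. The limit problem.

We take $\mathcal U=\varepsilon U$ and the target $C\times\varepsilon W$, where $C\subset\mathbb R^n$ and $W\subset U$ are nonempty and closed. We assume:

**(H0)** The $g_i$ belong to $C^\infty(\mathbb R^n\times\mathbb R^m)$. The drift $f$ is continuous, and locally Lipschitz in $(x,u)$ uniformly in $v\in V$. For $u$ in any bounded set, $|f|$ and the $|g_i|$ are bounded by a constant times $1+|x|$.

**(H1)** The set $f(x,0,V)$ is convex for every $x$.

**Remark 1.** In [19] the $g_i$ may depend on $v$. However, the convexity hypothesis used there for the existence and Hamilton–Jacobi results rules this out away from the target. Indeed, the velocity set in [19, (22)] contains $(g_i(x,u,v),0,e_i)$ and $(-g_i(x,u,v'),0,-e_i)$. Their midpoint belongs to that set only if $g_i(x,u,v)=g_i(x,u,v')$.

Let $X_i:=(g_i,e_i)$, a vector field on $\mathbb R^n\times\mathbb R^m$, and let $X_z:=\sum z_iX_i$. Brackets of the $X_i$ of length at least two have no $u$-component, so we regard them as $\mathbb R^n$-valued. Fix $r\ge2$. For $a\in A_r$, let $Y(x)a\in\mathbb R^n$ be obtained by substituting $X_i$ for $e_i$ in $a$ and evaluating at $(x,0)$. Thus $Y(x)(e_i\wedge e_j)=[X_i,X_j](x,0)$ when $r=2$.

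**(H2)** All brackets of the $X_i$ of lengths $2,\dots,r-1$ vanish on $\mathbb R^n\times\{0\}$, and $|Y(x)|\le M(1+|x|)$ for some $M$.

The vanishing condition is void for $r=2$. In general, one takes for $r$ the length of the shortest bracket that is not identically zero at $u=0$.

An *$\varepsilon$-process* is a quadruple $(\xi,\varphi_0,\varphi,\psi)$ on $[0,1]$. Here $\varphi_0$ is Lipschitz and nondecreasing with $\varphi_0(0)=0$, $\varphi$ is a path in $\varepsilon U$, $\psi$ is measurable with values in $V$, and

$$\xi'=f(\xi,\varphi,\psi)\varphi_0'+\sum_{i=1}^mg_i(\xi,\varphi)\varphi_i'.$$

Its *duration* is $\varphi_0(1)$ and its *cost* is $\varepsilon^{r-1}\operatorname{Var}(\varphi)$. It is *regular* if $\varphi_0'>0$ a.e.

Let $T^\varepsilon(x,z,K)$ be the infimum of the durations of the $\varepsilon$-processes of cost at most $K$ for which $(\xi,\varphi)$ goes from $(x,\varepsilon z)$ to $C\times\varepsilon W$. Define $T^\varepsilon_{ac}$ in the same way with regular processes, setting it equal to $0$ for $(x,z)\in C\times W$. After reparametrization, these are the functions $T$ and $T_{ac}$ of [19, Sect. 2], evaluated at $(x,\varepsilon z,K\varepsilon^{1-r})$.

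Let $N$ be the norm associated to $\omega_r$. A *limit process* is a quadruple $(y,\varphi_0,a,\psi)$, with $\varphi_0,\psi$ as above, $a$ a path in $A_r$ with $a(0)=0$, and

$$y'=f(y,0,\psi)\varphi_0'+Y(y)a'. \tag{6}$$

Its duration is $\varphi_0(1)$ and its cost is $\int_0^1N(a')\,ds$. Let $T^0(x,K)$ be the infimum of the durations of the limit processes of cost at most $K$ from $x$ to $C$. The new impulsive control $a$ has unrestricted range, and $U$ enters only through $N$.

### 3.1. Convergence and rate.

The proofs of the next two theorems are given in Subsection 3.2.

**Theorem 3.1** (Limit). *Assume (H0), (H1), (H2).*

*(i) If $x_\varepsilon\to x$, $K_\varepsilon\to K\ge0$ and $z_\varepsilon\in U$, then*

$$\liminf_{\varepsilon\to0}T^\varepsilon(x_\varepsilon,z_\varepsilon,K_\varepsilon)\ge T^0(x,K).$$

*(ii) For all $x\in\mathbb R^n$, $z\in U$ and $K>0$ there are points $x_\varepsilon=x+O(\varepsilon)$ such that, for small $\varepsilon$,*

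$$T_{ac}^\varepsilon(x_\varepsilon,z,K)\le T^0(x,K)+\varepsilon.$$

*Hence $T^\varepsilon$ and $T^\varepsilon_{ac}$ both $\Gamma$-converge to $T^0$ on $\mathbb R^n\times U\times\,]0,+\infty[$.*

By (i) with $K=0$, a variation of order $o(\varepsilon^{1-r})$ does no better in the limit than the control $u\equiv0$. To obtain pointwise convergence we add a controllability hypothesis, for which Petrov's condition on the drift is the usual sufficient criterion (see [7, Ch. 8]).

**(H3)** For every bounded set $Q$ there are $\nu,L>0$ with the following property. If $x\in Q$, $\operatorname{dist}(x,C)\le\nu$ and $|\bar u|\le\nu$, then $x$ can be steered to $C$ along $\dot x=f(x,\bar u,v)$ in time at most $L\operatorname{dist}(x,C)$.

**Theorem 3.2** (Rate). *Assume (H0), (H2), (H3). For every $\rho\ge1$ there are $c,\varepsilon_0>0$ such that*

$$T^0(x,K)-c\varepsilon\le T^\varepsilon(x,z,K)\le T^\varepsilon_{ac}(x,z,K)\le T^0(x,K)+c\varepsilon$$

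*whenever $\varepsilon<\varepsilon_0$, $|x|\le\rho$, $z\in U$, $1/\rho\le K\le\rho$ and $\min\{T^0(x,K),T^\varepsilon(x,z,K)\}\le\rho$.*

**Example 3.1.** The order $\varepsilon$ cannot be improved. Take $\dot x=-1+\dot u_1$, $C=\,]-\infty,0]$, $U=W=[-1,1]^2$ and $r=2$. For $x,K>0$ and small $\varepsilon$ we have $T^0(x,K)=x$ and $T^\varepsilon(x,0,K)=x-\varepsilon$.

### 3.2. Proofs of Theorems 3.1 and 3.2.

We state the first two lemmas in a form that will also serve in Section 5. Let $\omega$ be any radial form, with norm $N$. Let $\delta\in\,]0,1]$ be a small parameter, and let $\sigma=\sigma(\delta)\in[\sqrt\delta,1]$ tend to $0$ with $\delta$. For a path $z:[0,1]\to U$ put

$$a_z(s):=\delta\int_0^s\omega(z)z'.$$

**Lemma 3.3.** *For every $\rho>0$ there is $c$ such that the following holds for $0\le K\le\rho$.*

*(i) If $\delta\operatorname{Var}(z)\le K$, there is a path $a$ with $a(0)=0$, $\int N(a')\le K$ and $\|a-a_z\|_\infty\le c\sigma$.*

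*(ii) If $a(0)=0$, $\int N(a')\le K$ and $z_0,z_1\in U$, there is a path $z$ in $U$ from $z_0$ to $z_1$ with $\delta\operatorname{Var}(z)\le\max\{K,c\sigma\}$ and $\|a-a_z\|_\infty\le c\sigma$.*

*Proof.* We use partitions of $[0,1]$ into $J\le\rho/\sigma+1$ intervals. Since $\delta\le\sigma^2$, there is $c_1$ such that

$$\delta(c_0J+2RJ)\le c_1\sigma.$$

(i) Choose the partition so that $z$ has length at most $\sigma/\delta$ on each interval. Let $\hat a$ be the piecewise affine interpolation of $a_z$ at the nodes. Then $\|\hat a-a_z\|_\infty\le c\sigma$, and Lemma 2.2 (i) gives

$$\int N(\hat a')\le K+2R\delta J\le K+c_1\sigma.$$

The path $a:=K\hat a/(K+c_1\sigma)$ has cost at most $K$ and differs from $\hat a$ by at most $c\sigma$.

(ii) Put $\hat a:=(1-c_1\sigma/K)a$ if $K>c_1\sigma$, and $\hat a:=0$ otherwise. Then $\|\hat a-a\|_\infty\le c\sigma$ and $\int N(\hat a')\le(K-c_1\sigma)^+$. Choose the partition so that $\int N(\hat a')\le\sigma$ on each interval, and let $b_j$ be the increment of $\hat a$ on the $j$-th one.

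On that interval let $z$ run through a loop of period $b_j/\delta$ and length at most $N(b_j)/\delta+c_0$, as given by Lemma 2.2 (ii). Insert the segment from $z_0$ to $0$ before the first loop, and the segment from $0$ to $z_1$ after the last. Then

$$\delta\operatorname{Var}(z)\le(K-c_1\sigma)^++c_1\sigma=\max\{K,c_1\sigma\}.$$

The paths $a_z$ and $\hat a$ agree at the nodes, and both oscillate by at most $c\sigma$ between consecutive nodes. $\square$

Next we compare the systems

$$\eta'=F_\delta(\eta,z,\psi)\varphi_0'+\delta\,G_\delta(\eta,z)z', \tag{7}$$

$$y'=f_0(y,\psi)\varphi_0'+Y(y)a', \tag{8}$$

under the following assumption.

**(A)** The data are continuous, and locally Lipschitz in the state uniformly in the other variables. For $\eta$ in any bounded set, $z\in U$ and $v\in V$,

$$|F_\delta(\eta,z,v)-f_0(\eta,v)|+|G_\delta(\eta,z)-Y(\eta)\omega(z)|\le c\sigma.$$

The solutions of (8) exist on $[0,1]$, and are bounded in terms of $|y(0)|$, $\varphi_0(1)$ and $\int N(a')$.

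**Lemma 3.4.** *Assume (A). For every $\rho>0$ there are $c,\delta_0>0$ with the following property for $\delta<\delta_0$. Let $y$ solve (8), let $z$ be a path in $U$, let $s_*\in\{0,1\}$, $\theta\in[0,\sigma]$ and $x\in\mathbb R^n$. Suppose that*

$$|y(0)|,\ \varphi_0(1),\ \int N(a'),\ \delta\operatorname{Var}(z)\le\rho,\qquad \|a-a_z\|_\infty,\ |x-y(s_*)|\le\rho\sigma.$$

*Then the solution of (7) with controls $(\varphi_0(s)+\theta s,z,\psi)$ and $\eta(s_*)=x$ exists on $[0,1]$, and $\|\eta-y\|_\infty\le c\sigma$.*

*Proof.* By (A), $\|y\|_\infty+\operatorname{Var}(y)\le c$. On the largest interval containing $s_*$ on which $|\eta-y|\le1$, we have

$$\begin{aligned}\eta(s)-y(s)={}&\int_{s_*}^s\big(f_0(\eta,\psi)-f_0(y,\psi)\big)\varphi_0'+\int_{s_*}^s\big(Y(\eta)-Y(y)\big)a_z'\\&+\int_{s_*}^sY(y)(a_z-a)'+O(\sigma).\end{aligned}$$

Integration by parts bounds the third integral by $c\|a_z-a\|_\infty(1+\operatorname{Var}(y))\le c\sigma$. Since $\int(\varphi_0'+|a_z'|)\le c$, Gronwall's lemma gives $|\eta-y|\le c\sigma$ on this interval. If $c\sigma<1$, the interval is all of $[0,1]$. $\square$

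To bring (1) to the form (7) we use the radial gauge. Let $\Psi(y,u)$ be the value at $t=1$ of the solution of

$$\dot x=\sum_ig_i(x,tu)u_i,\qquad x(0)=y.$$

By (H0), the map $(y,u)\mapsto(\Psi(y,u),u)$ is a smooth diffeomorphism of $\mathbb R^n\times\mathbb R^m$, and $\Psi(y,0)=y$. In particular $\Psi(\cdot,\varepsilon z)$ and its inverse are $O(\varepsilon)$-close to the identity on bounded sets, uniformly for $z\in U$.

**Lemma 3.5.** *Assume (H0), (H2), and put $\delta=\varepsilon^r$, $\sigma=\varepsilon$. The substitution $\varphi=\varepsilon z$, $\xi=\Psi(\eta,\varepsilon z)$ turns $\varepsilon$-processes into the solutions of a system (7) satisfying (A), with $\omega=\omega_r$, $f_0(y,v)=f(y,0,v)$ and $Y$ as in (6). The cost of the process is $\delta\operatorname{Var}(z)$.*

*Proof.* In the coordinates $(y,u)$ write $X_w=(G(y,u)w,w)$ for $w\in\mathbb R^m$. The substitution gives (7) with

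$$F_\delta=D_y\Psi(\eta,\varepsilon z)^{-1}f(\Psi(\eta,\varepsilon z),\varepsilon z,v),\qquad G_\delta=\varepsilon^{1-r}G(\eta,\varepsilon z).$$

Clearly $F_\delta=f_0+O(\varepsilon)$ on bounded sets. The a priori bound on (8) follows from the growth conditions. It remains to expand $G$.

By construction, the curves $t\mapsto(y,tz)$ are integral curves of $X_z$. Thus $G(y,tz)z=0$ for all $y$ and $t$. Differentiating the identity $G(y,u)u=0$ in the direction $w$ gives $(D_uG[w])u=-Gw$. From these two relations we obtain

$$t\,[X_z,X_w](y,tz)=\partial_t\big(t\,G(y,tz)w\big). \tag{9}$$

Similarly, $[X_z,Z](y,tz)=\partial_t\big(Z(y,tz)\big)$ for every field $Z$ with no $u$-component. Such fields have the same expression at $u=0$ in both coordinate systems. Hence (H2) and Taylor's formula give

$$[X_z,X_w](y,tz)=\frac{t^{r-2}}{(r-2)!}\big((\operatorname{ad}X_z)^{r-1}X_w\big)(y,0)+O(t^{r-1})|w|,$$

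uniformly for $z\in U$ and bounded $y$. Integrating (9) from $0$ to $\varepsilon$ and recalling (3), we find

$$G(y,\varepsilon z)=\varepsilon^{r-1}Y(y)\omega_r(z)+O(\varepsilon^r).\qquad\square$$

For an $\varepsilon$-process put $z_\varepsilon:=\varphi_\varepsilon/\varepsilon$, $a_\varepsilon:=a_{z_\varepsilon}$ and $k_\varepsilon(s):=\delta\int_0^s|z_\varepsilon'|$. We call the process *normalized* if $\varphi_{0\varepsilon}+k_\varepsilon$ is linear in $s$. This can always be achieved by reparametrization.

**Lemma 3.6.** *Assume (H0), (H1), (H2). Consider a sequence of normalized $\varepsilon$-processes, $\varepsilon\to0$, with bounded initial points, durations and costs. Along a subsequence, $(\xi_\varepsilon,\varphi_{0\varepsilon},a_\varepsilon,k_\varepsilon)$ converges uniformly to some $(y,\varphi_0,a,k)$. Moreover $(y,\varphi_0,a,\psi)$ is a limit process for some $\psi$, and $N(a')\le k'$ a.e.*

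*Proof.* By Lemmas 3.3 (i), 3.4 and 3.5, the transformed trajectories $\eta_\varepsilon$ are uniformly bounded, and $\|\xi_\varepsilon-\eta_\varepsilon\|_\infty\le c\varepsilon$. By the normalization, $(\eta_\varepsilon,\varphi_{0\varepsilon},a_\varepsilon,k_\varepsilon)$ has a Lipschitz constant $L$ independent of $\varepsilon$. Hence a subsequence converges uniformly.

Lemma 2.2 (i) gives, for $s<t$,

$$N(a_\varepsilon(t)-a_\varepsilon(s))\le k_\varepsilon(t)-k_\varepsilon(s)+2R\delta.$$

Therefore $N(a')\le k'$ a.e. Finally,

$$\eta_\varepsilon'=f(\eta_\varepsilon,0,\psi_\varepsilon)\varphi_{0\varepsilon}'+Y(\eta_\varepsilon)a_\varepsilon'+O(\varepsilon).$$

By (H1), the compact sets

$$\{(f(y,0,v)w_0+Y(y)b,\ w_0,\ b):\ v\in V,\ 0\le w_0\le L,\ |b|\le L\}$$

are convex, and they depend continuously on $y$. The convergence theorem for differential inclusions and Filippov's selection lemma [3] provide $\psi$. $\square$

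*Proof of Theorem 3.1.* (i) We may suppose that the lower limit is finite. Apply Lemma 3.6 to processes whose durations tend to it. We obtain a limit process from $x$ to $C$ with that duration and with cost at most $K$.

(ii) We may suppose that $T^0(x,K)<+\infty$. Choose a limit process from $x$ to $C$ of cost at most $K$ and duration at most $T^0(x,K)+\varepsilon/2$. Fix $z_1\in W$. For small $\varepsilon$, Lemma 3.3 (ii) gives a path from $z$ to $z_1$ of cost at most $K$.

Apply Lemma 3.4 with $\theta=\varepsilon/2$ and $s_*=1$, determining $\eta(1)$ by $\Psi(\eta(1),\varepsilon z_1)=y(1)$. The corresponding $\varepsilon$-process is regular and ends in $C\times\varepsilon W$. Its duration is at most $T^0(x,K)+\varepsilon$, and it starts at a point $x_\varepsilon=x+O(\varepsilon)$. $\square$

*Proof of Theorem 3.2.* Suppose that $T^0(x,K)\le\rho+1$. Repeat the last construction with $s_*=0$ and $\Psi(\eta(0),\varepsilon z)=x$. We get a regular process from $(x,\varepsilon z)$ that ends with $\varphi(1)=\varepsilon z_1$ and $\operatorname{dist}(\xi(1),C)\le c\varepsilon$. By (H3) it can be continued to the target in time $c\varepsilon$, with $u$ constant. Thus $T^\varepsilon_{ac}\le T^0+c\varepsilon$.

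Suppose that $T^\varepsilon(x,z,K)\le\rho+1$, and take a process that is optimal within $\varepsilon$. Lemmas 3.3 (i) and 3.4 give a limit process from $x$, with the same duration and cost at most $K$, that ends within $c\varepsilon$ of $C$. By (H3) with $\bar u=0$, we get $T^0\le T^\varepsilon+c\varepsilon$.

If either of $T^0$, $T^\varepsilon$ is at most $\rho$, then for small $\varepsilon$ one of these estimates shows that the other is at most $\rho+1$. So both estimates apply. $\square$

## 4. Optimal controls for a planar range.

In this section $m=r=2$ and $h:=h(U)$.

**Corollary 1.** *Assume (H0), (H1), (H2) with $m=r=2$. The limit $T^0(x,K)$ is the impulsive minimum time to $C$ for*

$$\dot y=f(y,0,v)+[X_1,X_2](y,0)\,\dot a,\qquad a\in\mathbb R,\quad\operatorname{Var}(a)\le K/h(U).$$

*Among the ranges $U$ of given area, a disc minimizes $T^0$, whatever $f$, $g_1$, $g_2$, $C$, $x$ and $K$ are.*

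*Proof.* The first statement is Proposition 1. The isoperimetric inequality gives $h(U)\ge2\sqrt{\pi/|U|}$, with equality for a disc. $\square$

The Cheeger set also determines where the optimal controls move.

**Theorem 4.1** (Equidistribution). *Assume (H0), (H1), (H2) with $m=r=2$. Let $K>0$, and let the bound be binding at $x$, in the sense that*

$$T^0(x,K)<T^0(x,K')\qquad\text{for all }K'\in[0,K[. \tag{10}$$

*Consider $\varepsilon$-processes of cost at most $K$ such that, as $\varepsilon\to0$,*

$$\xi_\varepsilon(0)\to x,\qquad\operatorname{dist}(\xi_\varepsilon(1),C)\to0,\qquad\limsup\varphi_{0\varepsilon}(1)\le T^0(x,K).$$

*Then, for every continuous function $\zeta$ on $U$,*

$$\lim_{\varepsilon\to0}\ \varepsilon\int_0^1\zeta\Big(\frac{\varphi_\varepsilon}{\varepsilon}\Big)|\varphi_\varepsilon'|\,ds=\frac{K}{\operatorname{Per}(E_U)}\int_{\partial E_U}\zeta\,d\mathcal H^1. \tag{11}$$

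Such processes exist by Theorem 3.1 (ii). Under (H3), Theorem 3.2 shows that any processes that are optimal within $o(1)$ for $T^\varepsilon(x,z,K)$ or $T^\varepsilon_{ac}(x,z,K)$ qualify.

*Proof.* The integral on the left of (11) equals $\int\zeta\,d\mu_\varepsilon$, where $\mu_\varepsilon$ is the image of $\varepsilon^2|z_\varepsilon'|\,ds$ under $z_\varepsilon$. It does not depend on the parametrization, so we may take the processes normalized. The $\mu_\varepsilon$ have mass at most $K$, and it suffices to identify every weak limit $\mu$ of a subsequence.

*Step 1.* By (10), $T^0(x,K)$ is finite. Pass to a further subsequence as in Lemma 3.6. The limit process goes from $x$ to $C$ in time at most $T^0(x,K)$, so by (10) its cost is at least $K$. Hence

$$K\le h\int_0^1|a'|\le k(1)=\mu(U)\le K,$$

and all these numbers are equal.

*Step 2.* The controls may reverse their sense of rotation, and we compensate for this with a weight. Choose smooth functions $\chi^j:[0,1]\to[-1,1]$ with $\int\chi^ja'\to\int|a'|$. For fixed $j$ we have $\int\chi^ja_\varepsilon'\to\int\chi^ja'$. Letting $j=j(\varepsilon)$ tend to infinity slowly enough, we obtain functions $\chi_\varepsilon$ such that, for small $\varepsilon$,

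$$|\chi_\varepsilon|\le1,\qquad\varepsilon\|\chi_\varepsilon'\|_\infty\le1,\qquad\int_0^1\chi_\varepsilon a_\varepsilon'\to\frac Kh.$$

Let $J_\varepsilon$ be the image of the vector measure $\varepsilon^2\chi_\varepsilon z_\varepsilon'\,ds$ under $z_\varepsilon$. Then $|J_\varepsilon|\le\mu_\varepsilon$. Along a further subsequence, $J_\varepsilon$ converges weakly to some $J$ with $|J|\le\mu$.

For smooth $\zeta$, integration by parts gives

$$\int\nabla\zeta\cdot dJ_\varepsilon=\varepsilon^2\int_0^1\chi_\varepsilon\,(\zeta\circ z_\varepsilon)'\,ds=O(\varepsilon).$$

Thus $J$ is divergence-free. Also $\int\omega_2\cdot dJ=\lim\int\chi_\varepsilon a_\varepsilon'=K/h$.

*Step 3.* Let $w$ be associated to $J$ by (F3). Then $\int w=K/h$, and by Lemma 2.3

$$K=h\int w\le|Dw|(\mathbb R^2)=|J|(U)\le\mu(U)=K.$$

Therefore $\mu=|J|=|Dw|$, and $w$ is a multiple of the indicator function of $E_U$. So $\mu$ is the multiple of arc length on $\partial E_U$ with total mass $K$. $\square$

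**Example 4.1.** The following system is a noncommutative counterpart of [19, Example 5.1]:

$$\dot x=-1+\frac x2(u_1\dot u_2-u_2\dot u_1),\qquad C=\{0\},\quad W=U,\quad x(0)=x>0.$$

First take $\varepsilon=1$, and let $\alpha(s)$ be the signed area swept by $\varphi$ on $[0,s]$. Then $(\xi e^{-\alpha})'=-e^{-\alpha}\varphi_0'$. Hence it is optimal to jump first and then wait, and

$$T^1(x,z,K)=xe^{-\Lambda(K)},$$

where $\Lambda(K)$ is the supremum of $-\Pi(\gamma)$ over the paths in $U$ from $z$ of length at most $K$. By Lemma 2.2,

$$K-R-c_0\le h\Lambda(K)\le K+2R.$$

So even for a fixed range, the minimum time never stops decaying as $K\to\infty$. It stays between two positive multiples of $xe^{-K/h(U)}$.

By scaling, $T^\varepsilon(x,z,K)=x\exp(-\varepsilon^2\Lambda(K/\varepsilon^2))$, which tends to $T^0(x,K)=xe^{-K/h(U)}$. Condition (10) holds for every $K>0$.

## 5. Carnot groups and fractional exponents.

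Hypothesis (H2) selects the first scale at which variation has an effect. Reaching a given point may require more variation than that. We determine how much for the driftless systems of Carnot groups. We do not treat these larger scales for general systems.

Let $\mathfrak g=V_1\oplus\dots\oplus V_s$, $s\ge2$, be a Carnot algebra with $V_1=\mathbb R^m$, and let $\mathfrak h:=[\mathfrak g,\mathfrak g]=V_2\oplus\dots\oplus V_s$. In the corresponding simply connected group, write a horizontal curve $q^{-1}\dot q=\dot u$ as $q=y\exp(u)$, with $y\in\exp\mathfrak h$. The formula for the differential of $\exp$ gives

$$y^{-1}\dot y=\omega(u)\dot u,\qquad\omega:=\sum_{j=2}^s\omega_j, \tag{12}$$

with $\omega_j$ as in (3), the brackets being taken in $\mathfrak g$. This is a system of the form (1) with $f=0$, and its solutions exist globally. We identify $\exp\mathfrak h$ with $\mathfrak h$.

For $x\in\mathfrak h$, let $\kappa_\varepsilon(x)$ be the infimum of $\operatorname{Var}(u)$ over the closed paths in $\varepsilon U$, based at $0$, that steer (12) from $0$ to $x$. Paths can be reversed. So the minimum time from $(x,0)$ to $(0,0)$ is $0$ if $\mathcal K>\kappa_\varepsilon(x)$, and $+\infty$ if $\mathcal K<\kappa_\varepsilon(x)$.

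Let $\mathfrak h^1:=\mathfrak h$ and $\mathfrak h^{k+1}:=[\mathfrak h,\mathfrak h^k]$. Choose complements $\mathfrak h^k=\mathfrak m_k\oplus\mathfrak h^{k+1}$, with projections $\pi_k:\mathfrak h\to\mathfrak m_k$, and put $\Delta_\delta:=\sum_k\delta^k\pi_k$. The bracket

$$[a,b]_\delta:=\Delta_\delta[\Delta_\delta^{-1}a,\Delta_\delta^{-1}b]$$

is polynomial in $\delta$. At $\delta=0$ it makes $\mathfrak h$ a Carnot algebra with layers $\mathfrak m_k$. Let $*_\delta$ be the group law of $[\cdot,\cdot]_\delta$, and let $L_\delta(y)$ be the differential at $0$ of the left translation by $y$. Both are polynomial in all variables.

We shall see that $\pi_1\omega$ is a radial form with values in $\mathfrak m_1$. Let $N$ be its norm, which is given by (5) when $m=2$. Let $d_N(Z)$ be the infimum of $\int N(a')$ over the paths $a$ in $\mathfrak m_1$ that steer $y'=L_0(y)a'$ from $0$ to $Z$. This is a sub-Finsler distance from the identity in a Carnot group. In particular, $d_N$ is finite, continuous, positive away from $0$, and has bounded sublevel sets.

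**Theorem 5.1.** *Let $x=\sum_jx_j\neq0$, with $x_j\in V_j$, $j\ge2$. For $x_j\ne0$ let $k_j:=\max\{k:x_j\in\mathfrak h^k\}$, and set*

$$\alpha:=\max_{x_j\neq0}\frac j{k_j},\qquad x^*:=\sum_{j/k_j=\alpha}\pi_{k_j}x_j.$$

*Then*

$$\lim_{\varepsilon\to0}\varepsilon^{\alpha-1}\kappa_\varepsilon(x)=d_N(x^*)\in\,]0,+\infty[.$$

*Proof. Step 1.* We first show that $\kappa_1$ is bounded near $0$. Move $u$ radially to an interior point $z_0$ of $U$, which does not change $y$. By the Chow–Rashevskii theorem, for $y$ near the identity the point $\exp(z_0)$ is joined to $y\exp(z_0)$ by a horizontal curve shorter than $\operatorname{dist}(z_0,\partial U)$. Its control is a closed path in $U$. Returning radially to $0$ proves the claim.

By left invariance, $\kappa_1$ is subadditive with respect to $*_1$. We now use Guivarc'h's estimate ([9]; see [5, Sect. 2]): given a neighborhood of the identity, every $Z\in\mathfrak h$ is a product of at most $c(1+\max_k|\pi_kZ|^{1/k})$ of its elements. Hence

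$$\delta\,\kappa_1(\Delta_\delta^{-1}Z)\le c\big(\delta+\max_k|\pi_kZ|^{1/k}\big). \tag{13}$$

In particular every point is reachable from $0$. Along (12) we have $(\pi_1y)'=\pi_1\omega(u)u'$, so the values of $\pi_1\omega$ span $\mathfrak m_1$. Thus $\pi_1\omega$ is a radial form.

*Step 2.* We claim that

$$Z_\delta\to Z\quad\Longrightarrow\quad\delta\,\kappa_1(\Delta_\delta^{-1}Z_\delta)\to d_N(Z). \tag{14}$$

If $y$ solves (12) with a control $z$ in $U$, then $\eta:=\Delta_\delta y$ solves $\eta'=L_\delta(\eta)\Delta_\delta\omega(z)z'$. This is (7) without drift, with

$$G_\delta=L_0(\eta)\pi_1\omega(z)+O(\delta)$$

on bounded sets. So (A) holds with $\sigma=\sqrt\delta$, $Y=L_0|_{\mathfrak m_1}$ and the form $\pi_1\omega$.

Suppose that $\delta\kappa_1(\Delta_\delta^{-1}Z_\delta)<K$ along a sequence $\delta\to0$. Lemmas 3.3 (i) and 3.4 give limit trajectories from $0$, of cost at most $K$, that end within $c\sqrt\delta$ of $Z_\delta$. By continuity, $d_N(Z)\le K$.

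Conversely, let $K>d_N(Z)$. For small $\delta$, Lemmas 3.3 (ii) and 3.4 give loops $z$ with $\delta\operatorname{Var}(z)\le K$ that steer $\eta$ from $0$ to points $\hat Z_\delta\to Z$. The remainder $Q_\delta:=(-\hat Z_\delta)*_\delta Z_\delta$ tends to $0$. By subadditivity and (13),

$$\delta\,\kappa_1(\Delta_\delta^{-1}Z_\delta)\le K+\delta\,\kappa_1(\Delta_\delta^{-1}Q_\delta)=K+o(1).$$

This proves (14).

*Step 3.* The dilations of $\mathfrak g$ give $\kappa_\varepsilon(x)=\varepsilon\,\kappa_1\big(\sum_j\varepsilon^{-j}x_j\big)$. Put $\delta:=\varepsilon^\alpha$. Then

$$Z_\delta:=\Delta_\delta\sum_j\varepsilon^{-j}x_j=\sum_j\sum_{k\ge k_j}\varepsilon^{\alpha k-j}\pi_kx_j\longrightarrow x^*.$$

Indeed $\alpha k\ge j$ in every term, with equality only if $k=k_j$ and $j/k_j=\alpha$. By (14),

$$\varepsilon^{\alpha-1}\kappa_\varepsilon(x)=\delta\,\kappa_1(\Delta_\delta^{-1}Z_\delta)\to d_N(x^*).$$

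The summands of $x^*$ are nonzero and lie in distinct spaces $\mathfrak m_k$, so $x^*\ne0$. $\square$

**Corollary 2.** *The exponents $\alpha-1$ that occur in Theorem 5.1 are exactly the rational numbers not smaller than $1$. All of them occur with $m=2$.*

*Proof.* We have $\alpha\ge2$ because $\mathfrak h^k\subset\bigoplus_{j\ge2k}V_j$. The point $b:=[e_1,e_2]$ of the Heisenberg algebra gives $\alpha=2$.

Given integers $j>2k\ge2$, take the free Carnot algebra of rank two and step $j$, and set

$$x:=(\operatorname{ad}b)^{k-1}(\operatorname{ad}e_1)^{j-2k}\,b\in V_j\cap\mathfrak h^k.$$

By Lazard's elimination theorem [22], the elements $(\operatorname{ad}e_1)^ie_2$, $i\ge0$, freely generate a subalgebra of the free Lie algebra. Since $b$ and $(\operatorname{ad}e_1)^{j-2k}b$ are two distinct such elements, $x\ne0$. The element $x$ has degree $k$ in $e_2$, whereas $\mathfrak h^{k+1}$ is spanned by brackets of degree at least $k+1$ in $e_2$. Hence $k_j=k$ and $\alpha=j/k$. $\square$

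For instance, with $j=5$ and $k=2$, reaching the point $[b,[e_1,b]]$ requires a variation asymptotic to a positive multiple of $\varepsilon^{-3/2}$. Reaching $b$ requires order $\varepsilon^{-1}$, and reaching $[e_1,b]$ requires order $\varepsilon^{-2}$.
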